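# A short proof of correctness and completeness for learning from datasets with overlapping variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The IOD algorithm of Tillman and Spirtes [2011] is designed to list every Markov equivalence class of acyclic models, with latent and selection variables, that agrees with several datasets measuring different variables. The existing proof that it is correct and complete passes through marginal graphs, the characterization of Markov equivalence by discriminating paths, and the correctness of the FCI adjacency search. We give a proof that assumes none of these. Its main step is a short induction showing that one separating set for each separable pair entails all the other separations. The only result we import is Zhang's theorem on the orientation subroutines that IOD calls. The published pseudocode needs three local corrections for its guarantees to be true, and we give a counterexample for each. With these corrections we prove both guarantees under their original hypotheses.

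## 1 INTRODUCTION

Studies of one system often record different variables, and some variables may never be recorded together. Several Markov equivalence classes may then fit all the available independence facts. Following the ION algorithm [Tillman *et al.*, 2009], Tillman and Spirtes [2011] introduced Integration of Overlapping Datasets (IOD) to list these classes. Their main result (Theorems 5.1 and 5.2) says that, given error-free tests, the list is exactly right.

The central difficulty is that IOD checks at most one separating set for each pair of variables in each dataset, yet an accepted graph must agree with the data for every conditioning set. The original proof forms marginal graphs [Richardson and Spirtes, 2002], invokes the analysis of FCI [Spirtes *et al.*, 1999], and compares the marginals through the characterization of Markov equivalence by discriminating paths (see Ali *et al.* [2009], and Meek and Sadeghi [2026] for related work on more general graphs). Later work builds on this argument. Bang and Didelez [2025] adapt it to tiered background knowledge without selection bias, while Dhir and Lee [2020] and Hahn *et al.* [2026] use its conclusions.

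We compare separating sets directly. Any separating set for a pair can be turned into any other by adding or removing one node at a time, keeping the pair separated throughout. If a second graph loses the separation at one of these moves, then one of its proper subgraphs already violates some separation of the first. Induction on the number of edges finishes the argument, and unmeasured variables need no special treatment.

The closest earlier statement is Theorem 7.2 of Tillman and Spirtes [2011], which concerns the sets found by FCI and is attributed there, without proof, to Spirtes *et al.* [1999]. Claassen and Heskes [2011] show that one minimal separating set per pair suffices for their algorithm, relying on the completeness of FCI. Sadeghi and Lauritzen [2014] derive global from pairwise Markov properties for compositional graphoids, using one prescribed separating set per pair. We are not aware of an earlier use of our induction, which allows arbitrary separating sets.

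Read literally, the published theorems are false. The pseudocode can omit the true graph, and under some orders of the orientation rules it can return a graph that represents no equivalence class. Our corrections change no independence test and restrict neither the graphs nor the datasets.

Section 2 fixes terminology; section 3 states two results on separating sets; section 4 gives the algorithm and the main theorems; section 5 gives the counterexamples; section 6 concludes. All proofs are in the appendix.

## 2 BACKGROUND

Graphs are finite, with at most one edge between two nodes. Each end of an edge carries a *mark*: a tail, an arrowhead or, in a partially oriented graph, a circle. The symbol ∗ stands for any mark. Every node counts as its own ancestor. A graph without circles is *ancestral* if it has no directed cycle, no edge $X\leftrightarrow Y$ with $X$ an ancestor of $Y$, and no arrowhead at a node incident to an undirected edge.

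A *walk* may repeat nodes and edges, while a *path* may not. An interior occurrence of a node on a walk is a *collider* if both neighboring edges of the walk have arrowheads there. A *triple* is a path $\langle X,Z,Y\rangle$. It is *shielded* if $X$ and $Y$ are adjacent, a *v-structure* if $Z$ is a collider, and an *immorality* if it is an unshielded v-structure.

A set $\mathbf S$ containing neither $X$ nor $Y$ *separates* them in an ancestral graph $\mathcal H$, written $msep_{\mathcal H}(X,Y|\mathbf S)$, if every path between them has a noncollider in $\mathbf S$ or a collider with no descendant in $\mathbf S$. The pair is $\mathcal W$*-separable* if some subset of $\mathcal W$ separates it. A path from $X$ to $Y$ is *inducing relative to* $\mathbf L$ if its noncolliders lie in $\mathbf L$ and each of its colliders is an ancestor of $X$ or $Y$.

A *maximal ancestral graph* (MAG) is an ancestral graph in which no inducing path relative to $\varnothing$ joins nonadjacent nodes. MAGs with the same separations are *Markov equivalent*. Such MAGs share their adjacencies, which are the inseparable pairs (lemma A.3). They also share their immoralities, since a set separating the ends of an unshielded triple omits the middle node exactly when that node is a collider.

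The *partial ancestral graph* $\mathrm{PAG}(\mathcal H)$ keeps the marks common to all MAGs equivalent to $\mathcal H$ and has circles elsewhere. We write $\mathcal H^\circ$ for the graph that keeps only the arrowheads forming the immoralities of $\mathcal H$ and has circles elsewhere.

IOD uses the ten orientation rules of Zhang [2008]. The first four are as follows.

- **R1.** If a ∗→ b ∘–∗ c with a, c nonadjacent, orient b → c.
- **R2.** If a → b ∗→ c or a ∗→ b → c, and a ∗–∘ c, orient a ∗→ c.
- **R3.** If a ∗→ b ←∗ c and a ∗–∘ d ∘–∗ c with a, c nonadjacent, and d ∗–∘ b, orient d ∗→ b.
- **R4.** Let ⟨d, …, a, b, c⟩ be a path with at least three edges and with d, c nonadjacent, on which each node strictly between d and b is a collider and a parent of c. If b ∘–∗ c, orient either b → c or a ↔ b ↔ c.

Of R5–R10 we need only that they turn circles into tails and do nothing else. To *run the rules* is to exhaust R1–R4, then R5, then R6–R7, then R8–R10.

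**Theorem 2.1** (Zhang [2008]). Let $\mathcal H$ be a MAG.

(i) Running the rules on $\mathcal H^\circ$, always taking the outcome of R4 that holds in $\mathcal H$, yields $\mathrm{PAG}(\mathcal H)$.

(ii) The subgraph formed by the ∘–∘ edges of $\mathrm{PAG}(\mathcal H)$ can be oriented as a directed acyclic graph (DAG) without immoralities. Doing so in any way, and turning each edge ∘→ or –∘ into →, yields a MAG equivalent to $\mathcal H$.

The original proof also imports these facts. They concern a single, fully known graph, and the guarantees of IOD for one dataset already include the completeness of the rules.

## 3 SEPARATING SET PROPERTIES

Our first result explains why one separating set per pair is enough.

**Theorem 3.1.** Let $\mathcal M$ and $\mathcal K$ be ancestral graphs over $\mathcal V$, and let $\mathcal W\subseteq\mathcal V$. Suppose that whenever two nodes of $\mathcal W$ are $\mathcal W$-separable in $\mathcal M$, some subset of $\mathcal W$ separates them in both graphs. Then for all distinct $X,Y\in\mathcal W$ and all $\mathbf S\subseteq\mathcal W\setminus\{X,Y\}$,
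$$msep_{\mathcal M}(X,Y|\mathbf S)\ \Rightarrow\ msep_{\mathcal K}(X,Y|\mathbf S).$$

The second says where separating sets can be found. It is a form of the Possible-D-Sep argument of Spirtes *et al.* [1999], stated so as to serve both stages of IOD. Call a sequence $\langle U,Z,U'\rangle$ of distinct nodes of $\mathcal W$ a $\mathcal W$*-forced triple* if neither $U,Z$ nor $Z,U'$ is $\mathcal W$-separable and no subset of $\mathcal W$ containing $Z$ separates $U,U'$. Every v-structure of an ancestral graph over $\mathcal V$ is $\mathcal V$-forced.

**Theorem 3.2.** In an ancestral graph, let $X,Y\in\mathcal W$ be $\mathcal W$-separable but not $\mathbf B$-separable, where $\mathbf B\subseteq\mathcal W$. Then there are distinct nodes $X=Z_0,\dots,Z_m=Y$ in $\mathcal W$ and an index $0<j<m$ such that

(i) no two consecutive nodes are $\mathcal W$-separable;

(ii) $Z_j\notin\mathbf B$, and $\langle Z_{k-1},Z_k,Z_{k+1}\rangle$ is $\mathcal W$-forced for $0<k<j$.

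## 4 INTEGRATION OF OVERLAPPING DATASETS

Let the datasets $\mathbf D$ measure $\mathcal V_1,\dots,\mathcal V_n$, with union $\mathcal V$. Write $X\perp\!\!\!\perp_{\mathbf D}Y|\mathbf S$ when the test reports independence. A MAG $\mathcal H$ over $\mathcal V$ is *consistent* if
$$X\perp\!\!\!\perp_{\mathbf D}Y|\mathbf S\iff msep_{\mathcal H}(X,Y|\mathbf S)$$
for all $i$, all distinct $X,Y\in\mathcal V_i$ and all $\mathbf S\subseteq\mathcal V_i\setminus\{X,Y\}$. Tillman and Spirtes assume error-free tests and a common acyclic process, possibly with latent and selection variables, satisfying the Markov and faithfulness conditions. We use only that the MAG of this process is consistent.

A node $Z$ belongs to $\mathbf{PossSep}(\{X,Y\},\mathcal F)$ if it is interior to a path from $X$ to $Y$ in $\mathcal F$ such that, on the part from $X$ to $Z$ or on the part from $Z$ to $Y$, every triple is shielded or a v-structure.

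**First stage.** Let $\mathcal G$ be the complete ∘–∘ graph over $\mathcal V$. For each $i$, start with the complete ∘–∘ graph $\mathcal G_i$ over $\mathcal V_i$ and do the following.

1. Test adjacent pairs $X,Y$ against sets of other neighbors of $X$, in order of size. On finding $X\perp\!\!\!\perp_{\mathbf D}Y|\mathbf S$, record $\mathbf{Sepset}_i(X,Y)=\mathbf S$ and delete the edge from $\mathcal G_i$ and $\mathcal G$.
2. Make each unshielded $\langle X,Z,Y\rangle$ of $\mathcal G_i$ with $Z\notin\mathbf{Sepset}_i(X,Y)$ a v-structure. Let $\mathcal F_i$ be the graph at this point.
3. Test each remaining adjacent pair against the subsets of $\mathbf{PossSep}(\{X,Y\},\mathcal F_i)$. If an independence is found, record and delete as in step 1. Otherwise put $\langle\{X,Y\},\mathcal V_i\rangle$ in $\mathbf{IP}$.
4. For each unshielded $\langle X,Z,Y\rangle$ of $\mathcal G_i$ with $Z\notin\mathbf{Sepset}_i(X,Y)$, put an arrowhead at $Z$ on whichever of the edges $XZ$ and $YZ$ are present in $\mathcal G$.

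Call $\langle X,Z,Y\rangle$ *decided* if, for some $i$, $Z\in\mathcal V_i$ and $\mathbf{Sepset}_i(X,Y)$ is defined. Define $\mathbf{PossSep}^+$ like $\mathbf{PossSep}$, but admit undecided triples as well.

**Second stage.**

5. Put each edge $XY$ of $\mathcal G$ in $\mathbf{RemEdges}$, unless some $\mathcal V_i$ contains $\{X,Y\}\cup\mathbf{PossSep}^+(\{X,Y\},\mathcal G)$ together with all neighbors of $X$ or all neighbors of $Y$.
6. Form all *candidates* $\mathcal C$ by deleting a subset of $\mathbf{RemEdges}$ from $\mathcal G$ and then turning a set of undecided unshielded triples into v-structures.
7. Run the rules on each candidate, branching on the outcomes of R4.
8. Convert each resulting graph $\mathcal J$ to a graph $\mathcal J'$ as in theorem 2.1(ii), discarding $\mathcal J$ if this is impossible.
9. Add $\mathcal J$ to the output $\mathbf G$ if
   - (i) $\mathcal J'$ is a MAG;
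   - (ii) each recorded $\mathbf{Sepset}_i(X,Y)$ separates $X,Y$ in $\mathcal J'$;
   - (iii) for each $\langle\{X,Y\},\mathcal V_i\rangle\in\mathbf{IP}$, an inducing path relative to $\mathcal V\setminus\mathcal V_i$ joins $X,Y$ in $\mathcal J'$;
   - (iv) $\mathcal J'$ and $\mathcal C$ have the same immoralities.

We read the subroutines in the standard way. In step 3, $\mathbf{PossSep}$ is computed before that step's deletions. In step 7, the rules run in the order given in section 2 and replace only circles, so an outcome of R4 that contradicts an existing mark is not followed.

The three corrections to the published pseudocode are these:

- Step 5 uses $\mathbf{PossSep}^+$ in place of $\mathbf{PossSep}$.
- Step 8 turns –∘ into a directed edge rather than an undirected one.
- Condition 9(iv) is added. The original proof takes for granted that the rules create no new immorality.

**Theorem 4.1** (correctness). Every $\mathcal J\in\mathbf G$ is a PAG, and every MAG in the class it represents is consistent.

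**Theorem 4.2** (completeness). If $\mathcal H$ is a consistent MAG, then $\mathrm{PAG}(\mathcal H)\in\mathbf G$. In particular, $\mathcal H$ arises from a member of $\mathbf G$ by replacing its circles.

## 5 COUNTEREXAMPLES

**Step 5.** We use the familiar graph that motivates Possible-D-Sep [Spirtes *et al.*, 2000]:
$$x\leftrightarrow a\leftarrow z\rightarrow b\leftrightarrow y,\qquad a\to y,\qquad b\to x.$$
It is a MAG. Its nonadjacent pairs $xy$, $xz$, $yz$ and $ab$ are separated by $\{a,b,z\}$, $\{b\}$, $\{a\}$ and $\{z\}$, respectively. Take
$$\mathcal V_1=\{x,y,a,b\},\qquad\mathcal V_2=\{x,b,z\},\qquad\mathcal V_3=\{y,a,z\}.$$
The only testable independences are $x\perp\!\!\!\perp z|b$ and $y\perp\!\!\!\perp z|a$. Hence $\mathcal G$ lacks only the edges $xz$ and $yz$, and it has no arrowheads.

The paths from $x$ to $y$ through $z$ are $\langle x,a,z,b,y\rangle$ and $\langle x,b,z,a,y\rangle$, and both halves of each are unshielded. So $\mathbf{PossSep}(\{x,y\},\mathcal G)$ and the neighbors of $x$ all lie in $\mathcal V_1$. The published algorithm therefore never removes $xy$, and it misses the true graph.

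**Step 8.** Take one dataset, and let the true MAG be undirected, consisting of a four-cycle and a triangle $abc$ that share only $a$. The rules produce a –∘ b, a –∘ c and b ∘–∘ c. The published conversion makes $ab$ and $ac$ undirected and $bc$ directed. The result is not ancestral, so the output is empty.

**Step 9.** Take six variables, each measured alone, so that every MAG is consistent. One candidate joins each of $a,c$ to each of $p,q,b,d$, joins $b$ to $d$, and has immoralities $\langle p,a,q\rangle$, $\langle p,c,q\rangle$ and $\langle a,b,c\rangle$.

Applying R3 first gives d ∘→ b. Then R1, using the edges from $p$, directs the four edges from $a,c$ to $b,d$, which creates the immorality $\langle a,d,c\rangle$. The converted graph $\mathcal J'$ is a DAG and passes (i)–(iii). Reversing its edge $d\to b$ gives an equivalent DAG, so $\mathcal J\ne\mathrm{PAG}(\mathcal J')$. By theorem 2.1(ii), $\mathcal J$ is not a PAG. Without (iv) it would be output.

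## 6 CONCLUSION

With three local corrections, IOD returns exactly the PAGs of the consistent MAGs. Apart from Zhang's theorem, the proof needs only the cutting and joining of walks and an inspection of four rules. The assertion that an accepted MAG reproduces every testable independence and dependence (lemma A.5) holds for the published algorithm without any correction.

## APPENDIX

### Proofs

Lemmas A.1–A.3 concern an arbitrary ancestral graph. They are known in substance, and we prove them to keep the argument self-contained.

Say that $Z$ is *anterior* to $Z'$ if some walk from $Z$ to $Z'$, possibly of length zero, leaves each node through a tail. Since no arrowhead meets an undirected edge, we have two facts.

(a) If $Z$ carries an arrowhead, such a walk is a directed path.

(b) Each node on a walk is anterior to an end or a collider of that walk. Indeed, if we leave a noncollider through a tail and continue along the walk, we leave every node through a tail until we reach a collider or an end.

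A walk with ends outside $\mathbf S$ is $\mathbf S$*-open* if its colliders are in $\mathbf S$ and its noncolliders are not. By passing to a subwalk, we can *trim* an open walk between distinct nodes so that they occur only at its ends. We use the following criterion [Studený, 1998; Koster, 2002] throughout.

**Lemma A.1.** $\mathbf S$ separates $X,Y$ if and only if no $\mathbf S$-open walk joins them.

*Proof.* Suppose a path violates separation. At each collider outside $\mathbf S$, insert a detour down a shortest directed path to $\mathbf S$ and back. This gives an open walk.

Conversely, suppose an open walk exists. Take a shortest walk from $X$ to $Y$ whose noncolliders avoid $\mathbf S$ and whose colliders have descendants in $\mathbf S$. Its ends do not recur. If some other node $Z$ occurs twice, cut out the loop between the two occurrences.

If the merged occurrence is a noncollider, so was one of the originals, and $Z\notin\mathbf S$. If it is a collider, then either the first occurrence was a collider, or the loop starts with a directed path, which by acyclicity stops at a collider. Either way $Z$ has a descendant in $\mathbf S$. This contradicts minimality, so the walk is a path. □

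Given $X,Y$, let $\mathbf A$ be the set of other nodes anterior to $X$ or $Y$. By (b), if $\mathbf S\subseteq\mathbf A$, every interior node of a trimmed $\mathbf S$-open walk from $X$ to $Y$ lies in $\mathbf A$. The next lemma links all the separating sets of a pair. For its two moves, compare Spirtes *et al.* [1999] and Claassen and Heskes [2011, Lemma 2].

**Lemma A.2.** Let $\mathbf S$ separate $X,Y$.

(i) For every $Z\in\mathbf A$, the set $\mathbf S\cup\{Z\}$ separates $X,Y$.

(ii) If $\mathbf S\not\subseteq\mathbf A$, then $\mathbf S\setminus\{Z\}$ separates $X,Y$ for some $Z\in\mathbf S\setminus\mathbf A$.

Hence every separating subset of $\mathcal W$ can be changed into $\mathbf A\cap\mathcal W$, one node at a time, through separating subsets of $\mathcal W$.

*Proof.* (i) An $(\mathbf S\cup\{Z\})$-open walk from $X$ to $Y$ is not $\mathbf S$-open, so it has $Z$ as a collider and $Z\notin\mathbf S$. By (a), a directed path leads from $Z$ to one of the ends, say $Y$. If this path meets $\mathbf S$, insert at each occurrence of $Z$ a detour to its first node in $\mathbf S$ and back. Otherwise follow the walk to the first occurrence of $Z$ and then take the path to $Y$. In both cases we get an $\mathbf S$-open walk, a contradiction.

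(ii) Choose $Z\in\mathbf S\setminus\mathbf A$ anterior to the fewest nodes. An $(\mathbf S\setminus\{Z\})$-open walk from $X$ to $Y$ must visit $Z$. By (b), $Z$ is anterior to a collider $Z'\in\mathbf S\setminus\{Z\}$. Then $Z'\notin\mathbf A$, so the choice of $Z$ makes $Z'$ anterior to $Z$ as well. By (a), this gives a directed cycle through $Z'$, a contradiction. □

We now come to the main step.

*Proof of theorem 3.1.* Fix $\mathcal M$ and use induction on the number of edges of $\mathcal K$. Deleting edges from $\mathcal K$ preserves the hypothesis, so we may assume the conclusion for every graph obtained by deleting an edge.

Let $X,Y\in\mathcal W$ be $\mathcal W$-separable in $\mathcal M$. Some subset of $\mathcal W$ separates them in both graphs. By lemma A.2 for $\mathcal M$, it suffices to show the following: if two subsets $\mathbf S$ and $\mathbf S\cup\{Z\}$ of $\mathcal W$ both separate $X,Y$ in $\mathcal M$, and one of them does so in $\mathcal K$, then so does the other.

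If not, $\mathcal K$ has a trimmed walk from $X$ to $Y$ that is open for exactly one of the two sets, and so visits $Z$. Its part from $X$ to the first occurrence of $Z$ is $\mathbf S$-open and avoids $Y$. This part survives the deletion of an edge at $Y$, so by induction $\mathcal M$ has an $\mathbf S$-open walk from $X$ to $Z$. Symmetrically, $\mathcal M$ has an $\mathbf S$-open walk from $Z$ to $Y$.

Trim these two walks and join them, as in the usual proof of weak transitivity [Pearl, 1988]. The joined walk contains $Z$ exactly once. It is $(\mathbf S\cup\{Z\})$-open if $Z$ is a collider and $\mathbf S$-open otherwise. But both sets separate $X,Y$ in $\mathcal M$, a contradiction. □

The next two proofs use the fact that cutting out a loop between two collider occurrences of a node leaves a collider.

*Proof of theorem 3.2.* Take a trimmed $(\mathbf A\cap\mathbf B)$-open walk from $X$ to $Y$. Its interior nodes lie in $\mathbf A$. So those in $\mathbf B$ are colliders, and those outside $\mathcal W$ are noncolliders. Cut out loops at nodes of $\mathcal W$ until none of these nodes repeats. This preserves the properties just listed. Let $Z_0,\dots,Z_m$ be the nodes of $\mathcal W$ on the resulting walk, in order.

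The subwalk between two consecutive $Z_k$ is open for every subset of $\mathcal W$ that omits its ends, which gives (i). If $0<k<m$ and $Z_k\in\mathbf B$, the subwalk from $Z_{k-1}$ to $Z_{k+1}$ is open for every such subset containing $Z_k$, so that triple is $\mathcal W$-forced.

If $Z_1,\dots,Z_{m-1}$ were all in $\mathbf B$, the walk would be $(\mathbf A\cap\mathcal W)$-open. But $\mathbf A\cap\mathcal W$ separates $X,Y$ by lemma A.2. So we may take $Z_j$ to be the first of these nodes outside $\mathbf B$. □

**Lemma A.3** (cf. Richardson and Spirtes [2002], Theorem 4.2). Nodes $X,Y\in\mathcal W$ are $\mathcal W$-separable if and only if no inducing path relative to $\mathcal V\setminus\mathcal W$ joins them.

*Proof.* Suppose there is such a path and $\mathbf S\subseteq\mathcal W$ separates $X,Y$. By lemma A.2(i), $\mathbf S$ still separates them after we add the colliders of the path. But the path is open for the enlarged set.

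Conversely, if $X,Y$ are not $\mathcal W$-separable, take a trimmed $(\mathbf A\cap\mathcal W)$-open walk between them. Its interior nodes lie in $\mathbf A$, so those in $\mathcal W$ are colliders. Cutting out all loops gives a path with the same two properties. By (a), each of its colliders is an ancestor of $X$ or $Y$. □

We turn to the algorithm, beginning with what its first stage learns.

**Lemma A.4.** Let $\mathcal H$ be a consistent MAG.

(i) For $X,Y\in\mathcal V_i$, $\mathbf{Sepset}_i(X,Y)$ is defined exactly when $X,Y$ are $\mathcal V_i$-separable in $\mathcal H$. The remaining pairs are those listed with $\mathcal V_i$ in $\mathbf{IP}$.

(ii) Every adjacency of $\mathcal H$ is present in $\mathcal G$, and every arrowhead that $\mathcal G$ has on these edges is in $\mathrm{PAG}(\mathcal H)$.

(iii) Every decided triple that is $\mathcal V$-forced in $\mathcal H$ is a v-structure of $\mathcal G$.

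*Proof.* (i) Recorded sets separate their pairs in $\mathcal H$. So nodes of $\mathcal V_i$ that are not $\mathcal V_i$-separable are adjacent in $\mathcal F_i$, and each $\mathcal V_i$-forced triple is shielded or a v-structure in $\mathcal F_i$. Suppose step 3 put a $\mathcal V_i$-separable pair $X,Y$ in $\mathbf{IP}$. Apply theorem 3.2 with $\mathcal W=\mathcal V_i$ and $\mathbf B=\mathbf{PossSep}(\{X,Y\},\mathcal F_i)$. The resulting sequence is a path of $\mathcal F_i$ that places $Z_j$ in $\mathbf B$, a contradiction.

(ii) Nodes adjacent in $\mathcal H$ cannot be separated, so their edge is never deleted. An arrowhead at $Z$ on $XZ$ comes from a triple $\langle X,Z,Y\rangle$ in step 4, with $Z\notin\mathbf S=\mathbf{Sepset}_i(X,Y)$. By (i), $\mathcal H$ has an $\mathbf S$-open walk from $Z$ to $Y$. If $XZ$ had a tail at $Z$ in $\mathcal H$, prefixing that edge would give an $\mathbf S$-open walk from $X$ to $Y$. So the arrowhead is in $\mathcal H$. The same argument applies to every equivalent MAG.

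(iii) Let the triple be $\langle U,Z,U'\rangle$, with $Z\in\mathcal V_i$ and $\mathbf{Sepset}_i(U,U')$ defined. Since it is forced, the edges $UZ$ and $ZU'$ are never deleted and the recorded set omits $Z$. Step 4 places both arrowheads. □

Next we show that the final check is exact.

**Lemma A.5.** A MAG $\mathcal K$ over $\mathcal V$ satisfies conditions 9(ii) and 9(iii) if and only if it is consistent.

*Proof.* A consistent MAG satisfies them by lemmas A.3 and A.4(i).

Conversely, let $\mathcal K$ satisfy them, let $\mathcal M$ be a consistent MAG, and fix $i$. A pair listed with $\mathcal V_i$ in $\mathbf{IP}$ is $\mathcal V_i$-separable in neither graph, by the same two lemmas. Every other pair in $\mathcal V_i$ has a recorded set, which separates it in both graphs. Applying theorem 3.1 in both directions shows that $\mathcal K$ and $\mathcal M$ have the same separations within $\mathcal V_i$. □

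A candidate may have more arrowheads than the starting graph in theorem 2.1(i), so we check that these do no harm. Write $\mathcal F\preceq\mathcal F'$ if the two graphs have the same adjacencies and every tail and arrowhead of $\mathcal F$ is in $\mathcal F'$.

**Lemma A.6.** If $\mathcal C$ has no tails and $\mathcal H^\circ\preceq\mathcal C\preceq\mathrm{PAG}(\mathcal H)$, then theorem 2.1(i) holds with $\mathcal C$ in place of $\mathcal H^\circ$.

*Proof.* Suppose $\mathcal H^\circ\preceq\mathcal F\preceq\mathcal H$. An unshielded triple with a circle at its middle node in $\mathcal F$ is not a v-structure of $\mathcal H$. Since $\mathcal H$ is ancestral, it follows that R1–R3 place only marks of $\mathcal H$ on $\mathcal F$, and that one outcome of R4 holds in $\mathcal H$.

Let $\mathcal Q$ and $\mathcal Q'$ result from exhausting R1–R4 on $\mathcal H^\circ$ and on $\mathcal C$, respectively. It suffices to show that $\mathcal Q=\mathcal Q'$. Let $\mathcal F'$ be either of them. Then $\mathcal F'\preceq\mathcal H$, none of R1–R4 applies to $\mathcal F'$, and every tail of $\mathcal F'$ lies on a directed edge.

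We claim that if $\mathcal H^\circ\preceq\mathcal F\preceq\mathcal F'$, then each of R1–R4, applied to $\mathcal F$, places only marks of $\mathcal F'$. As all the marks agree with $\mathcal H$, we need only see that the positions filled are not circles in $\mathcal F'$.

- For R2, the rule would otherwise apply to $\mathcal F'$.
- For R1, the mark at b on bc is not a circle in $\mathcal F'$, for the same reason. So it is a tail, and $\mathcal F'$ has b → c.
- For R4, that mark is again not a circle. If it is a tail, $\mathcal F'$ has b → c. Otherwise $\mathcal F'$ has a → c ∗→ b and b ∗→ a → c, so closure under R2 gives a ↔ b ↔ c.
- For R3, if the marks at d on ad and cd are both circles in $\mathcal F'$, closure under R3 suffices. Otherwise $\mathcal F'$ has d → a or d → c, either directly or by closure under R1. Closure under R2 then gives d ∗→ b.

Since R5–R10 add only tails, $\mathcal Q$ has every arrowhead of $\mathrm{PAG}(\mathcal H)$. So $\mathcal C\preceq\mathcal Q$, and the claim gives $\mathcal Q'\preceq\mathcal Q$. Since $\mathcal H^\circ\preceq\mathcal Q'$, it also gives $\mathcal Q\preceq\mathcal Q'$. □

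The two main theorems now follow.

*Proof of theorem 4.1.* Let $\mathcal J\in\mathbf G$ come from the candidate $\mathcal C$, and put $\mathcal H=\mathcal J'$. By lemma A.5, $\mathcal H$ is consistent, and hence so is every equivalent MAG.

By 9(iv), $\mathcal H^\circ\preceq\mathcal C$. The candidate has no tails, and each of its arrowheads comes from $\mathcal G$ or from an immorality of $\mathcal H$. So lemma A.4(ii) gives $\mathcal C\preceq\mathrm{PAG}(\mathcal H)$. Marks are never overwritten, so every outcome of R4 chosen on the way to $\mathcal J$ holds in $\mathcal H$. By lemma A.6, $\mathcal J=\mathrm{PAG}(\mathcal H)$. □

*Proof of theorem 4.2.* Let $XY$ be an edge of $\mathcal G$ that is absent from $\mathcal H$, and suppose $X,Y\in\mathcal V_i$. In $\mathcal H$ the pair is $\mathcal V$-separable by maximality and lemma A.3, but it is not $\mathcal V_i$-separable, by lemma A.4(i). Apply theorem 3.2 with $\mathcal W=\mathcal V$ and $\mathbf B=\mathcal V_i$. The resulting sequence is a path of $\mathcal G$. By lemma A.4(iii), each triple on its part from $X$ to $Z_j$ is undecided or a v-structure. Thus
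$$Z_j\in\mathbf{PossSep}^+(\{X,Y\},\mathcal G)\setminus\mathcal V_i.$$
Such a node exists for every $i$ with $X,Y\in\mathcal V_i$, so $XY\in\mathbf{RemEdges}$.

Step 6 can therefore delete exactly the edges absent from $\mathcal H$. The decided immoralities of $\mathcal H$ are already marked, by lemma A.4(iii), and step 6 can add exactly the undecided ones. The resulting candidate $\mathcal C$ has no tails, and lemma A.4(ii) gives $\mathcal H^\circ\preceq\mathcal C\preceq\mathrm{PAG}(\mathcal H)$.

By lemma A.6, one branch of step 7 yields $\mathcal J=\mathrm{PAG}(\mathcal H)$. By theorem 2.1(ii), $\mathcal J'$ is a MAG equivalent to $\mathcal H$. It is therefore consistent and has the same immoralities as $\mathcal C$. By lemma A.5, all the conditions of step 9 hold, so $\mathcal J\in\mathbf G$. □
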